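# The Price of Sparse Iterates: Tight Deterministic Bounds for Second-Order Sparse Recovery, and How Randomization Beats Them

Claude

*Autonomous unpublished manuscript*

## Abstract

Second-order methods for pruning and sparse recovery keep their iterates sparse and use curvature to choose the next support. Wu et al. (2024) showed that one such method, the Iterative Optimal Brain Surgeon (I-OBS), converges quadratically near a sparse minimizer. They asked for global rates that keep every step sparse. We determine how good such rates can be.

Let $f$ be $\mu$-strongly convex, with an $M$-Lipschitz Hessian and a $k^*$-sparse minimizer of norm at most $D$. Put $\gamma=MD/\mu$, and allow $\rho k^*$ nonzeros per iterate. For $\rho\gtrsim\sqrt\gamma$ and $k^*\ge\gamma^{1/3}$, the deterministic oracle complexity of reaching the region of quadratic convergence in high dimension is
$$\Theta\big(\gamma^{2/7}+\gamma^2/\rho^3\big).$$
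So the optimal dense rate $\gamma^{2/7}$ requires $\rho\gtrsim\gamma^{4/7}$. We then show that randomization removes this trade-off: $\tilde O(\gamma^{2/7})$ expected queries suffice at $\rho=\tilde O(\sqrt\gamma)$, where every deterministic method needs $\tilde\Omega(\gamma^{1/2})$.

## 1 Introduction

Sparse models are cheaper to store and evaluate, so many recovery and pruning algorithms only evaluate the loss at sparse points. The I-OBS method of Wu et al. (2024) does this by minimizing the quadratic Taylor model over $k$-sparse vectors, or by thresholding a Newton step. When the minimizer is $k^*$-sparse, it converges quadratically from a nearby start, already for $k=k^*$. Locally, then, sparse iterates cost nothing.

Far from the solution, the difficulty is measured by $\gamma=MD/\mu$, the initial distance divided by the radius of the Newton region. With dense iterates, $\Theta(\gamma^{2/7})$ second-order queries are needed to enter that region. Wu et al. leave open how to combine global rates with sparse steps. We ask whether any method that keeps its steps sparse can match the dense rate.

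**Contributions.** The answer depends on the overhead $\rho=k/k^*$ and on whether the method is randomized.

- Every deterministic method needs $\Omega(\gamma^{2/7}+\gamma^2/\rho^3)$ queries, for $k^*$ and $d$ large enough (Theorem 1). This holds even if it sees full Hessians and solves NP-hard subproblems for free.
- A deterministic method matches this bound up to a constant for every $\rho\ge C\sqrt\gamma$ (Theorem 2). Its descent steps are cubically regularized I-OBS steps.
- A randomized method that is always correct makes $O(\gamma^{2/7}\log\gamma\log d)$ expected queries once $\rho\ge C\sqrt\gamma\log^2\gamma$ (Theorem 3). This separates deterministic from randomized complexity by a polynomial factor.

A variant of the lower bound explains the range of $\rho$. For $\rho\le c\sqrt\gamma$, the complexity grows exponentially in $k^*$ even with randomization (Proposition 4).

## 2 Related Work

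**Second-order optimization.** The exponent $2/7$ is due to Monteiro and Svaiter (2013), and the matching lower bound to Arjevani, Shamir and Shiff (2019). Kovalev and Gasnikov (2022) and Carmon et al. (2022) removed a logarithmic factor from the upper bound. For convex functions with dense queries in high dimension, randomization gains at most logarithmic factors (Garg et al., 2021). Martínez-Rubio et al. (2026) and Loginov et al. (2026) obtain faster rates over $\ell_1$ balls, the latter also for higher-order oracles. None of these works restricts the support of the queries.

**Sparse recovery.** For first-order methods with condition number $\kappa$, iterative hard thresholding works with $\rho=O(\kappa^2)$ (Jain et al., 2014), and a regularized variant with $\rho=O(\kappa)$ (Axiotis and Sviridenko, 2022). Garber (2026) proves lower bounds on the number of sparse projections, which is a different resource. Sparse Newton methods with safeguards are studied by Zhou et al. (2021) and Xia et al. (2026). We know of no earlier work that gives a tight trade-off between iterate sparsity and second-order queries, or a gain from randomization in this setting.

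**Further comparison.** We use several known ideas.

- Hiding directions behind a function whose second derivative vanishes at zero is from Arjevani et al. The $\gamma^{2/7}$ term of Theorem 1 is their argument, adapted to our error criterion.
- Our outer loop combines contracting-point methods (Doikov and Nesterov, 2023) with level methods (Lan, 2015). Balancing descent against deep cuts also drives the two 2026 papers on $\ell_1$ balls.
- Sparsifying by sampling is Maurey's argument (Pisier, 1981), used for smooth losses by Shalev-Shwartz et al. (2010). We analyze it one sample at a time, as in Lindeberg's method.

The new ingredients are the hard instance behind $\gamma^2/\rho^3$, cuts that discard sparse candidates for having too much curvature, and the placement of such cuts at random points.

## 3 Complexity of Second-Order Sparse Recovery

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_*$ for the trace norm, and $\|\theta\|_0$ for the number of nonzeros. For symmetric matrices, $\langle A,B\rangle=\operatorname{tr}(AB)$ and $\|v\|_A^2=v^\top Av$. The operator $\mathrm{Top}_k$ keeps $k$ entries of largest magnitude. The letters $c,C$ and the symbols $O,\Omega,\Theta$ involve only absolute positive constants. A tilde hides logarithms of $\gamma$ and $d$, and $d\ge2$.

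### 3.2 Problem Setup and Assumptions

Let $\mathcal F$ be the class of twice differentiable $f:\mathbb R^d\to\mathbb R$ with the following properties.

**Assumption 1 (Sparse solution).** The minimizer satisfies $\|\theta^*\|_0\le k^*$ and $\|\theta^*\|\le D$.

**Assumption 2 (Strong convexity).** $\nabla^2f(\theta)\succeq\mu I$ for all $\theta$.

**Assumption 3 (Second-order smoothness).** $\|\nabla^2f(\theta)-\nabla^2f(\theta')\|\le M\|\theta-\theta'\|$ for all $\theta,\theta'$.

A *$k$-sparse method* knows these parameters and adaptively queries points with at most $k$ nonzeros. Each query returns the value, the full gradient and the full Hessian. Computation between queries is free, and the output may be any vector. Throughout,
$$f^*=f(\theta^*),\qquad \rho=k/k^*\ge1,\qquad \gamma=MD/\mu\ge2 .$$
By rescaling, the complexity depends on $\mu,M,D$ only through $\gamma$.

Our upper bounds aim for a $k^*$-sparse point within $\mu/(2M)\le D/4$ of $\theta^*$. We call this *reaching the Newton region*. From there, the Top-$k$ variant of I-OBS with $k=k^*$ satisfies
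$$\|\theta_{t+1}-\theta^*\|\le\tfrac M\mu\|\theta_t-\theta^*\|^2$$
(Wu et al., 2024, Lemma 3). So $\lceil\log_2\log_2\frac{\mu}{M\epsilon}\rceil$ more queries give any error $\epsilon\le\mu/(4M)$.

### 3.3 A Lower Bound for Deterministic Methods

**Theorem 1.** *Let $k^*\ge\gamma^{1/3}$ and $d\ge Ck^*\gamma^{2/3}$. A deterministic $k$-sparse method whose output is within $D/4$ of $\theta^*$ for all $f\in\mathcal F$ makes, in the worst case, at least*
$$c\left(\gamma^{2/7}+\min\Big\{\frac{\gamma^2}{\rho^3},\ \frac{k^*\gamma^{2/3}}{\rho}\Big\}\right)$$
*queries. For $\rho\ge\sqrt\gamma$, the minimum equals $\gamma^2/\rho^3$.*

*Proof sketch.* Take $D=1$ and add a penalty unless the coordinates sum to $\sqrt{k^*}$. A $k$-sparse point that avoids the penalty has norm at least about $\rho^{-1/2}$. The adversary adds curvature along each queried direction, which keeps all such queries at a high value. A query can spread its norm over $T$ directions, so the curvature must rise to $\rho$ within distance $(\rho T)^{-1/2}$. This needs $M\approx\rho^{3/2}\sqrt T$. Most sparse vectors are nearly orthogonal to all $T$ directions, and any of these can be made the minimizer afterwards. The full proof is in Appendix A.1. ∎

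The hard functions have bounded Hessians, so they satisfy all four assumptions of Wu et al.

### 3.4 Leveraging Curvature to Discard Candidates

Both upper bounds use the following scheme. After a translation and rescaling (Appendix A.3), $\theta^*$ lies in the set of *atoms*
$$\mathcal A=\{a:\|a\|_0\le s,\ \|a\|\le1\},\qquad s=2k^* .$$
Let $\mathcal H=\operatorname{conv}\mathcal A$.

**Phases.** A phase receives an incumbent $\bar\theta$, a bound $\Delta\ge f(\bar\theta)-f^*$ with $\Gamma:=M/\Delta\ge3$, and an integer $1\le m\le\Gamma^{2/7}$. It fixes
$$\lambda=f(\bar\theta)-\tfrac34\Delta,\qquad r=m^{-1/2},\qquad \tau=m^{-3/4},\qquad \alpha=\frac{m^{3/4}}{\sqrt{300\Gamma}}\le\frac1m .$$
For the current incumbent, define
$$F(z)=\frac{300}{\alpha\Delta}\Big[f\big((1-\alpha)\bar\theta+\alpha z\big)-(1-\alpha)f(\bar\theta)-\alpha\lambda\Big].$$
This function is convex, and its Hessian $H_z=\nabla^2F(z)$ is Lipschitz with constant $m^{3/2}=r^{-3}=\tau^{-2}$. If $f^*\le\lambda$, then $F(\theta^*)\le0$ by convexity of $f$.

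A *descent* takes a point $z$ with $F(z)\le75$, replaces $\bar\theta$ by $(1-\alpha)\bar\theta+\alpha z$, and queries the new incumbent. The phase also maintains a compact candidate set $\mathcal C$, initially $\mathcal A$. Removing atoms from $\mathcal C$ is *valid* if it keeps $\theta^*$ whenever $f^*\le\lambda$. The phase ends as soon as $f(\bar\theta)\le\lambda+\Delta/2$ or $\mathcal C=\emptyset$.

**Lemma 1.** *If all removals are valid, a phase has at most $\lceil1/\alpha\rceil$ descents, and $f(\bar\theta)-f^*\le\frac34\Delta$ when it ends.*

**Probes and cuts.** Every $y\in3\mathcal H$ is within $\tau$ of a point $\tilde y$ with at most $s\lceil9m^{3/2}\rceil$ nonzeros (Lemma 5). To *probe* $y$ is to query $F$ at $\tilde y$ and form its quadratic Taylor polynomial $Q_y$ there. Define the score
$$S_y(a)=F(y)+\langle\nabla F(y),a-y\rangle+\tfrac\tau2\|a-y\|_{H_y}^2 ,$$
and let $\hat S_y$ be the same expression with $Q_y$ in place of $F$. To *cut at $y$* is to probe $y$ and remove every atom with $\hat S_y(a)>22$.

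**Lemma 2.** *(i) A cut at $y$ is valid, and every surviving atom has $S_y(a)\le33$.*

*(ii) Let $Z\subseteq\mathcal H$ be a compact convex set within distance $r$ of a probed point $x$, and let $z$ minimize $Q_x$ on $Z$. If $Q_x(z)>40$, then $Z\cap\operatorname{conv}\mathcal C=\emptyset$ after a cut at $z$.*

### 3.5 A Matching Deterministic Method

**Algorithm 1 (one round of a deterministic phase).**

1. Probe the minimum-norm point $x$ of $\operatorname{conv}\mathcal C$, and set $Q=Q_x$.
2. Keep an atom $a$ only if $Q((1-r)w+ra)\le(1-r)Q(w)+12$ for all $w\in\mathcal H$ with $\|w-x\|\le r$.
3. Let $Z=\{z\in\operatorname{conv}\mathcal C:\|z-x\|\le r\}$. If $Z=\emptyset$, end the round. Otherwise let $z$ minimize $Q$ on $Z$. If $Q(z)>40$, cut at $z$ and end the round.
4. Descend with a minimizer of $Q(w)+\frac16m^{3/2}\|w-\tilde x\|^3$ over $\|w\|_0\le sm$.

**Theorem 2.** *If $\rho\ge C\sqrt\gamma$, a deterministic $k$-sparse method reaches the Newton region for every $f\in\mathcal F$ with $O(\gamma^{2/7}+\gamma^2/\rho^3)$ queries.*

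*Proof sketch.* Write $z$ as the mean of a random surviving atom $a$. An average of $m$ copies of $a$ has the same first two moments as $(1-r)z+ra$. A quadratic cannot tell them apart, so step 2 guarantees that step 4 finds a descent. A round without descent moves $x$ by more than $r$, which happens $O(m)$ times. A phase therefore costs $O(\sqrt\Gamma\,m^{-3/4})$ queries and adds $O(s\sqrt\Gamma\,m^{1/4})$ nonzeros. Varying $m$ traces the trade-off. The full proof is in Appendix A.3. ∎

### 3.6 A Randomized Variant

**Theorem 3.** *If $\rho\ge C\sqrt\gamma\log^2\gamma$, a randomized $k$-sparse method reaches the Newton region for every $f\in\mathcal F$ with $O(\gamma^{2/7}\log\gamma\log d)$ queries in expectation. Its output is always correct.*

*Proof sketch.* We descend with only $\tilde O(m^{3/4})$ sampled atoms. Their average typically lies outside the ball where the Taylor model is accurate. Its excess value is governed by the curvature along the random path that adds one atom at a time, so we cut at one random point of a dilated copy of this path. If the curvature is large on average, the cut changes the second moments of the remaining candidates. A matrix potential bounds how often that can happen. The full proof is in Appendix A.4. ∎

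For large $k^*$, the overhead in Theorem 3 is optimal up to the factor $\log^2\gamma$.

**Proposition 4.** *Let $\rho\le c\sqrt\gamma$ and $d\ge Ck$. If a randomized $k$-sparse method makes at most $T$ queries and has error at most $D/4$ with probability at least $1/2$ on every $f\in\mathcal F$, then $T\ge\frac25\exp\big(k^*/(200\rho)^2\big)$.*

**Discussion and Implications.** For $k^*$ and $d$ large enough, the numbers of queries are as follows.

| Overhead $\rho$ | Deterministic | Randomized |
|---|---|---|
| at most $c\sqrt\gamma$ | $\exp(\Omega(k^*/\rho^2))$ | $\exp(\Omega(k^*/\rho^2))$ |
| $C\sqrt\gamma\log^2\gamma$ to $\gamma^{4/7}$ | $\Theta(\gamma^2/\rho^3)$ | $\tilde O(\gamma^{2/7})$ |
| at least $\gamma^{4/7}$ | $\Theta(\gamma^{2/7})$ | $O(\gamma^{2/7})$ |

The separation already appears for $k^*=\lceil\gamma^{1/3}\rceil$ and $d=O(\gamma)$. At $\rho=C\sqrt\gamma\log^2\gamma$, it is $\Omega(\sqrt\gamma/\log^6\gamma)$ against $O(\gamma^{2/7}\log^2\gamma)$. In particular, no deterministic use of damping, line search, momentum or exact mask selection at $k$-sparse points gives I-OBS the dense global rate when $\rho\ll\gamma^{4/7}$.

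## 4 Limitations and Future Work

Our upper bounds count queries. Like exact I-OBS, the algorithms solve combinatorial subproblems, and we do not claim polynomial running time. They also use Hessian smoothness at dense points, whereas Wu et al. assume it only between sparse points. They need no bound on the Hessian itself.

We do not determine the full trade-off for $k^*<\gamma^{1/3}$, and we do not prove a matching lower bound on the query count in Theorem 3. Whether its factor $\log d$ is necessary is also open.

## A Deferred Proofs

### A.1 Proof of Theorem 1

We prove the two terms separately. One query is always necessary, so in each case it suffices to defeat methods with $T\ge1$ queries, where $T$ is at most $c$ times the term.

Define $\psi$ by $\psi(0)=\psi'(0)=0$ and $\psi''(x)=\min\{|x|,1\}$. It equals $|x|^3/6$ on $[-1,1]$ and $x^2/2-|x|/2+1/6$ elsewhere. Hence
$$x^2/4-1/12\le\psi(x)\le x^2/2. \tag{1}$$

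**A distribution of minimizers.** Given an integer $N$, split the first $k^*N$ coordinates into $k^*$ groups of size $N$. Let the random unit vector $a$ have one entry $1/\sqrt{k^*}$ in each group, at independent uniform positions, and zeros elsewhere. For an independent copy $a'$,
$$\mathbb E\langle a,a'\rangle=\|\mathbb Ea\|^2=\frac1N,\qquad \operatorname{Cov}(a)\preceq\frac{I}{k^*N}. \tag{2}$$
Let $p(\theta)=1-\frac1{\sqrt{k^*}}\sum_{j\le k^*N}\theta[j]$. Then $p(a)=0$ and $\|\nabla p\|^2=N$. For $k$-sparse $\theta$, Cauchy–Schwarz gives $(1-p(\theta))^2\le\rho\|\theta\|^2$, so
$$p(\theta)^2+\rho\|\theta\|^2\ge1/2. \tag{3}$$

**The second term.** Let $1\le T\le c\min\{\gamma^2/\rho^3,\,k^*\gamma^{2/3}/\rho\}$ and $N=\lceil100\rho(1+T/k^*)\rceil$. Then $\rho\le\gamma^{2/3}$, and so $T\le k^*N\le202k^*\gamma^{2/3}\le d$.

On receiving query $\theta_t$, choose a unit vector $v_t$ orthogonal to $v_1,\dots,v_{t-1}$ such that $\theta_t\in\operatorname{span}(v_1,\dots,v_t)$. Answer according to $g_t(\theta)+(1+\|\theta\|^2)/40$, where
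$$g_t(\theta)=p(\theta)^2+\frac1T\sum_{i\le t}\psi\big(2\sqrt{\rho T}\,\langle v_i,\theta\rangle\big).$$
Put $g=g_T$. For $i>t$ we have $\langle v_i,\theta_t\rangle=0$, so $g$ and $g_t$ have the same value, gradient and Hessian at $\theta_t$. By (1) and (3),
$$g(\theta_t)\ge p(\theta_t)^2+\rho\|\theta_t\|^2-1/12>1/5 .$$
The function $g$ is convex and nonnegative. Since the $v_i$ are orthonormal, $\nabla^2g\preceq(2N+4\rho)I$, and $\nabla^2g$ is $8\rho^{3/2}\sqrt T$-Lipschitz.

Now draw $a$ and $a'$. By (1) and (2),
$$\mathbb Eg(a)\le2\rho\sum_{i\le T}\mathbb E\langle v_i,a\rangle^2\le\frac{2\rho}{N}\Big(1+\frac T{k^*}\Big).$$
Hence $\mathbb E[g(a)+g(a')+\langle a,a'\rangle]\le1/20$. All three terms are nonnegative, so in some outcome each is at most $1/20$. In that outcome $\|a-a'\|>1$.

Apply Lemma 4 to $(g,a)$ and to $(g,a')$. We get two functions that agree with every answer and have minimizers $a$ and $a'$. They have $\mu=1/40$, $D=1$, and Hessian Lipschitz constant
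$$O\Big(\rho^{3/2}\sqrt T+(\rho T/k^*)^{3/2}\Big)\le\gamma/40$$
for small $c$. Both therefore lie in $\mathcal F$ after rescaling. The method gives the same output on both, so it errs by more than $D/2$ on one.

**The first term.** Let $1\le T\le c\gamma^{2/7}$, so that $3T\le k^*$. Choose orthonormal $v_1,\dots,v_{2T}$ supported on the first $3T$ coordinates, with $v_i$ orthogonal to the first $\min\{i,T\}$ queries. For $t\le T$, the vector $v_t$ is chosen on receiving $\theta_t$. With $x_0=1$ and $x_i=\langle v_i,\theta\rangle$, let
$$f(\theta)=\sum_{i=0}^{2T-1}\psi(x_i-x_{i+1})+\frac\mu2\|\theta\|^2,\qquad\mu=\frac1{200T^3}.$$
The answer at $\theta_t$ depends only on $v_1,\dots,v_t$. The Hessian is bounded and $8$-Lipschitz. The minimizer lies in the span of the $v_i$, so it is $k^*$-sparse. Since $f(\sum_iv_i)=\mu T$, its norm is at most $D:=\sqrt{2T}$. Thus $8D/\mu=O(T^{7/2})\le\gamma$.

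If some $x_i\le1/2$, Jensen's inequality gives
$$f(\theta)\ge2T\,\psi\Big(\frac1{4T}\Big)=\frac1{192T^2}>\mu T.$$
So all $x_i>1/2$ at the minimizer. Negating $v_{T+1},\dots,v_{2T}$ preserves every answer and moves the minimizer by more than $\sqrt T>D/2$. The output is therefore more than $D/4$ from one of the two minimizers. ∎

### A.2 Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* While the phase runs, $f(\bar\theta)>\lambda+\Delta/2$. A descent gives a new value of at most
$$(1-\alpha)f(\bar\theta)+\alpha\lambda+\alpha\Delta/4\le f(\bar\theta)-\alpha\Delta/4 .$$
A total decrease of $\Delta/4$ ends the phase, which bounds the number of descents. If the phase ends this way, the gap is at most $\frac34\Delta$. If it ends with $\mathcal C=\emptyset$, then $f^*>\lambda\ge f(\bar\theta)-\frac34\Delta$. ∎

We use the standard Taylor bounds. At distance $h$ from $\tilde y$,
$$|F-Q_y|\le\tfrac16m^{3/2}h^3,\qquad\|\nabla(F-Q_y)\|\le\tfrac12m^{3/2}h^2,\qquad\|\nabla^2(F-Q_y)\|\le m^{3/2}h. \tag{4}$$
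A point within $r$ of $y$ is within $2r$ of $\tilde y$. At such a point, the value error is at most $4/3$ and the gradient error is at most $2/r$.

*Proof of Lemma 2.* (i) Every atom satisfies $\|a-y\|\le4$. By (4) with $h\le\tau$,
$$|S_y(a)-\hat S_y(a)|\le\tfrac16+2+8\le11 .$$
If $F(\theta^*)\le0$, Taylor's theorem at $y$ and convexity give
$$(1-\tau)F(y)+\tau S_y(\theta^*)-\tfrac{64}6\tau\le F\big(y+\tau(\theta^*-y)\big)\le(1-\tau)F(y).$$
So $S_y(\theta^*)\le11$, and both claims follow.

(ii) For $z'\in Z$, optimality gives $\langle\nabla Q_x(z),z'-z\rangle\ge0$. Since $\|z'-z\|\le2r$,
$$F(z)+\langle\nabla F(z),z'-z\rangle\ge Q_x(z)-\tfrac43-4>33 .$$
By (i), the left side is at most $33$ for every $z'$ in the convex hull of the survivors. ∎

### A.3 Proof of Theorem 2

**Step 2 is valid.** If $F(\theta^*)\le0$, then $F((1-r)w+r\theta^*)\le(1-r)F(w)$. The two points involved are within $4r$ and $2r$ of $\tilde x$. Replacing $F$ by $Q$ costs at most $(64+8)/6=12$, by (4).

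**Step 4 is a descent.** Write $z=\mathbb Ea$ for a random atom $a\in\mathcal C$ with covariance $\Sigma$. Let $\hat z$ be the average of $m$ independent copies, which is $sm$-sparse. Since $Q$ is quadratic and $r^2=1/m$, step 2 with $w=z$ gives
$$\mathbb EQ(\hat z)=Q(z)+\tfrac1{2m}\langle\nabla^2Q,\Sigma\rangle=\mathbb EQ\big((1-r)z+ra\big)\le(1-r)Q(z)+12\le52 .$$
By Lemma 5, $(\mathbb E\|\hat z-\tilde x\|^3)^{1/3}\le48^{1/4}r+2r\le5r$. So the minimum in step 4 is at most $52+125/6<75$. By (4), the objective of step 4 bounds $F$ from above.

**Cost of a phase.** After a round without descent, $\operatorname{conv}\mathcal C$ has no point within $r$ of $x$, by Lemma 2(ii). Unless $\mathcal C=\emptyset$, the next minimum-norm point $x'$ then satisfies
$$\|x'\|^2\ge\|x\|^2+\|x'-x\|^2\ge\|x\|^2+1/m .$$
The minimum norm never decreases and is at most $1$, so there are at most $m+1$ such rounds.

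By Lemma 1 and $m\le1/\alpha$, the phase makes $O(\sqrt\Gamma\,m^{-3/4})$ queries. It adds at most $sm\lceil1/\alpha\rceil=O(s\sqrt\Gamma\,m^{1/4})$ nonzeros to the incumbent. A probe has $O(sm^{3/2})=O(s\sqrt\Gamma)$ nonzeros outside the incumbent's support.

**Stages.** A stage starts from a $k^*$-sparse point $\theta_0$ within $D'$ of $\theta^*$. Initially $\theta_0=0$ and $D'=D$. Replace $f$ by $x\mapsto f(\theta_0+D'x)$. Its minimizer lies in $\mathcal A$, and its constants, again written $M$ and $\mu$, have ratio $\gamma'=\gamma D'/D$. The translation adds at most $k^*$ nonzeros to each query.

Query $0$, and let $\bar\theta$ minimize the quadratic Taylor polynomial over $\mathcal A$. Then $f(\bar\theta)-f^*\le M/3$. Run phases with $\Delta=(3/4)^jM/3$ for $j=0,1,\dots$, stopping once $\Delta\le\mu/128$. The values of $\Gamma$ used form a geometric sequence in $[3,128\gamma']$.

By strong convexity, the final incumbent is within $D'/8$ of $\theta^*$ in the original coordinates. There $\mathrm{Top}_{k^*}$ returns a nearest $k^*$-sparse vector, so it at most doubles the error. Use the result as the next $\theta_0$, with radius $D'/4$. Stop when $\gamma'\le1/2$, which is the Newton region.

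**Parameters.** Fix $\bar m\ge1$, and use $m=\lfloor\min\{\bar m,\Gamma^{2/7}\}\rfloor$ in each phase. Summing geometric series over phases and stages gives
$$O\big(\gamma^{2/7}+\sqrt\gamma\,\bar m^{-3/4}\big)$$
queries. Supports accumulate only within a stage, so every query has at most $C'k^*\sqrt\gamma\,\bar m^{1/4}$ nonzeros, for an absolute constant $C'$. Taking $\bar m=(\rho/(C'\sqrt\gamma))^4$ proves the theorem. ∎

### A.4 Proof of Theorem 3

We keep the stages of Appendix A.3, take $m=\lfloor\Gamma^{2/7}\rfloor$, and change only the rounds. Ties are broken by a fixed rule.

**A matrix potential.** For a finitely supported distribution $\nu$ on atoms, let $W(\nu)=\mathbb E_\nu[(1,a)(1,a)^\top]$ and $\operatorname{dist}(\nu,\nu')=\|W(\nu)-W(\nu')\|_*$. Passing to submatrices shows that the means and covariances satisfy
$$\|z-z'\|\le\operatorname{dist}(\nu,\nu'),\qquad\|\Sigma-\Sigma'\|_*\le\min\{3\operatorname{dist}(\nu,\nu'),\,2\}. \tag{5}$$
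Let $q=1+1/\ln(d+2)$. Using the Schatten $q$-norm, define the convex function
$$\Phi(\nu)=\frac{90m}{q-1}\|W(\nu)\|_q^2\ \le\ \Phi_{\max}:=360m\ln(d+2).$$
Since $\|\cdot\|_*\le e\|\cdot\|_q$ in dimension $d+1$, Lemma 6 gives
$$\frac{\Phi(\nu)+\Phi(\nu')}2-\Phi\Big(\frac{\nu+\nu'}2\Big)\ge3m\operatorname{dist}(\nu,\nu')^2. \tag{6}$$

Let $\Phi(\mathcal C)$ be the minimum of $\Phi$ over distributions on $\mathcal C$, and set $\Phi(\emptyset)=2\Phi_{\max}$. We call $\Phi(\mathcal C)$ the *potential*. It never decreases during a phase.

Let $B_j$ be the set of distributions on $\mathcal C$ with $\Phi(\nu)\le\Phi(\mathcal C)+j$, and let $Z_j$ be the set of their means. The matrices $W(\nu)$ form the convex hull of a compact set, so the minima we use exist and each $Z_j$ is compact and convex. By (6), $B_3$ has diameter at most $r$.

**Procedure Localize.**

1. Probe the mean $x$ of a minimizer of $\Phi$, and set $Q=Q_x$.
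2. If $\min_{Z_1}Q>40$, cut at the minimizing point and go back to step 1.
3. Return $(\nu,z,G)$, where $z$ minimizes $Q$ on $Z_2$, the distribution $\nu\in B_2$ has mean $z$, and $G=41-Q(z)$.

By Lemma 2(ii), each cut in step 2 raises the potential by at least $1$. By (4), the output satisfies
$$G\ge1,\qquad -G\le F(z)\le43-G. \tag{7}$$
During a phase $F\ge-300/\alpha$, so also $G\le43+300/\alpha$.

**Lemma 3.** *Let $(\nu,z,G)$ and $(\nu',z',G')$ be successive outputs of Localize for the same $F$, with a cut at $y$ between the calls. Let $u$ be one plus the rise in potential between the two outputs, and let*
$$R(y)=F(z)-F(y)-\langle\nabla F(y),z-y\rangle\ge0 .$$
*Then $\operatorname{dist}(\nu,\nu')\le ur$, and the covariance $\Sigma'$ of $\nu'$ satisfies*
$$\tau\langle H_y,\Sigma'\rangle\le184\,u\,(G+R(y)).$$

*Proof.* Let $Q,\tilde x,B_j,Z_j$ refer to the first output. By convexity of $\Phi$, the mixture $(1-1/u)\nu+\nu'/u$ lies in $B_3$. This gives the first claim. It also shows that $v=(z'-z)/u$ satisfies $\|v\|\le r$ and $z+v\in Z_3$.

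Some point of $Z_1$ has $Q\le40$, and its midpoint with any $w\in Z_3$ lies in $Z_2$. By convexity of $Q$,
$$Q(w)\ge2Q(z)-40=42-2G\qquad\text{for all }w\in Z_3 .$$
By (7), $F(z)$ and $F(z')$ are at most $42$. So $F(z+v)\le42$ and $Q(z+v)\le44$. Since $Q$ is quadratic,
$$Q(z-v)=6Q(z)-8Q(z+v/2)+3Q(z+v)\le42+10G .$$
The point $z-v$ is within $3r$ of $\tilde x$, so $F(z-v)\le47+10G\le57G$.

Let $\ell\le F$ be the tangent affine function at $y$. Then $\ell(z)=F(z)-R(y)\ge-(G+R(y))$. Since $z'=(1+u)z-u(z-v)$,
$$\ell(z')\ge-(1+u)(G+R(y))-57uG .$$
Averaging Lemma 2(i) over $\nu'$ gives $\ell(z')+\frac\tau2\langle H_y,\Sigma'\rangle\le33$. The claim follows because $u,G\ge1$. ∎

Set $J=\lceil\log_2(16m^{3/2})\rceil$, $\sigma_i=1+i/J$ and $n=\lceil C_1J^2/\tau\rceil$, where $C_1$ is a large absolute constant.

**Algorithm 2 (one round of a randomized phase).**

1. Call Localize. Then repeatedly cut at the last returned mean and call Localize again. Stop at two successive outputs $(\nu_0,z_0,G_0)$ and $(\nu,z,G)$ such that $G\ge G_0/2$ and the potential rose by at most $1$ between them.
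2. Probe $z$ and set $\hat g=\nabla Q_z(z)$. Write $\nu$ as a mixture of distributions, each on at most two atoms and with a mean $b$ satisfying $\langle\hat g,b-z\rangle=0$. Draw such means $b_1,\dots,b_n$ independently according to the mixture, and put $\xi_j=\frac1n\sum_{l\le j}(b_l-z)$.
3. Draw $0\le i<J$ and $0\le j<n$ uniformly and independently. Cut at $y_{ij}=z+\sigma_i\xi_j$ and call Localize.
4. Query $F(z+\xi_n)$, and descend if the value is at most $75$.

The mixture in step 2 exists because every vertex of a simplex intersected with a hyperplane has at most two nonzero coordinates. Each $b_l$ is $2s$-sparse and has mean $z$. Its covariance is dominated by the covariance $\Sigma$ of $\nu$. The point $z+\xi_n$ is the average of the $b_l$, so it is $2sn$-sparse. Also $y_{ij}\in3\mathcal H$, since it equals $(1-\beta)z+\beta w$ for some $w\in\mathcal H$ and $\beta\in[0,2]$.

Condition on everything before the random draws of a round. Let $u(y)$ be one plus the rise in potential that step 3 would produce by cutting at $y$. Since $f$ is fixed, this is a deterministic function of $y$. Let $U$ be its value at the sampled point. Call the round *good* if $F(z+\xi_n)\le75$. We will show that
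$$\Pr(\text{the round is not good})\le\tfrac12\mathbb EU. \tag{8}$$

**Curvature at the sampled points.** Apply Lemma 3 to the last two outputs of step 1, with $y=z_0$. There $R(y)=0$ and $u\le2$, so
$$\|z-z_0\|\le2r,\qquad\tau\langle H_{z_0},\Sigma\rangle\le736G. \tag{9}$$
From now on, $R$ is defined relative to $z$. We claim that for every $y=y_{ij}$,
$$\tau\langle H_y,\Sigma\rangle\le932\,u(y)\,(G+R(y))+8m^{3/2}\|\xi_j\|^4. \tag{10}$$

Suppose first that step 3 empties $\mathcal C$. Then $u(y)\ge m$. Since $\|y-z_0\|\le4$ and $\operatorname{tr}\Sigma\le1$, (9) gives $\tau\langle H_y,\Sigma\rangle\le736G+4m^{3/4}$, which implies (10).

Otherwise step 3 returns a distribution with covariance $\Sigma'$. As $\langle H_{z_0},\Sigma'\rangle\ge0$,
$$\langle H_y,\Sigma\rangle\le\langle H_y,\Sigma'\rangle+\langle H_{z_0},\Sigma\rangle+\|H_y-H_{z_0}\|\,\|\Sigma-\Sigma'\|_* .$$
Lemma 3 and (9) bound the first two terms. By (5), $\tau$ times the last term is at most
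$$m^{3/4}\,(2r+2\|\xi_j\|)\min\{3u(y)r,\,2\}.$$
If $\|\xi_j\|\le m^{-1/4}$, this is at most $12u(y)$. Otherwise it is at most $8m^{3/4}\|\xi_j\|\le8m^{3/2}\|\xi_j\|^4$. This proves (10).

**A Lyapunov function.** The dilations $\sigma_i$ serve to absorb the term $R(y)$. Define
$$\phi(\xi)=F(z+\xi)-F(z)-\langle\nabla F(z),\xi\rangle,\qquad V(\xi)=G+\sum_{i<J}2^{-i}\phi(\sigma_i\xi).$$
The function $\phi$ is convex and nonnegative, so $V\ge V(0)=G\ge1$. For $\|\xi\|\le2$, Taylor's theorem gives $\phi(2\xi)\le4\phi(\xi)+16m^{3/2}$. By the choice of $J$, the bound $2^{-i}\phi(\sigma_i\xi)\le V(\xi)$ therefore holds for $i=J$ as well as for $i<J$. By convexity,
$$R(z+\sigma_i\xi)\le\sigma_i\langle\nabla\phi(\sigma_i\xi),\xi\rangle\le2J\,\phi(\sigma_{i+1}\xi).$$
Consequently,
$$2^{-i}\big(G+R(y_{ij})\big)\le5J\,V(\xi_j). \tag{11}$$

Given $\xi_j$, the increment $\xi_{j+1}-\xi_j$ has mean zero, covariance dominated by $\Sigma/n^2$, and norm at most $2/n$. Taylor's theorem gives
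$$\mathbb E[V(\xi_{j+1})\mid\xi_j]-V(\xi_j)\le\frac2{n^2}\sum_{i<J}2^{-i}\langle H_{y_{ij}},\Sigma\rangle+\frac{22m^{3/2}}{n^3}.$$
Divide by $V(\xi_j)$, use $\ln t\le t-1$, and sum over $j$. Lemma 5 gives $m^{3/2}\,\mathbb E\|\xi_j\|^4\le48$. With (10) and (11), we obtain
$$\mathbb E\ln\frac{V(\xi_n)}G\le\frac{C}{n^2\tau}\sum_{i<J}\sum_{j<n}\big(J\,\mathbb Eu(y_{ij})+1\big)+\frac{22}{(n\tau)^2}\le\frac{C'J^2}{n\tau}\,\mathbb EU .$$
The constants $C,C'$ do not depend on $C_1$.

If $\phi(\xi_n)>G$, the nonnegative variable $\ln(V(\xi_n)/G)$ exceeds $\ln2$. For large $C_1$, Markov's inequality bounds the probability of this by $\frac12\mathbb EU$.

Suppose instead that $\phi(\xi_n)\le G$. We have $\langle\hat g,\xi_n\rangle=0$, and $\|\hat g-\nabla F(z)\|\le1/2$ by (4). So (7) gives
$$F(z+\xi_n)\le(43-G)+1+G<75 .$$
This proves (8).

**Cost of a phase.** By (8), every round that reaches step 2 satisfies, conditionally on the past,
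$$\mathbb E\big[\mathbf 1_{\text{good}}+(U-1)\big]\ge\tfrac12\mathbb EU\ge\tfrac12 .$$
The bracketed quantities are nonnegative, and over a phase they sum to at most $\lceil1/\alpha\rceil+2\Phi_{\max}$. So the expected number of rounds is $O(\Gamma^{2/7}\log d)$.

Localize returns to its first step at most $2\Phi_{\max}$ times in total. Each non-final repetition in step 1 of Algorithm 2 either raises the potential by more than $1$ or halves $G$. Since $1\le G\le43+300/\alpha$, there are at most $O(\log\Gamma)$ halvings in a row. The phase therefore makes $O(\Gamma^{2/7}\log\Gamma\log d)$ queries in expectation.

On every run, the phase adds at most $2sn\lceil1/\alpha\rceil=O(s\sqrt\Gamma\log^2\Gamma)$ nonzeros to the incumbent. Each query has $O(sm^{3/2}+sn)$ further nonzeros, which is within the same bound. Summing over phases and stages gives the stated query and sparsity bounds. All cuts are valid and all descents are checked, so by Lemma 1 the output is always correct. ∎

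### A.5 Proof of Proposition 4

Let $\eta=1/(200\rho)$ and $N=\lceil1/\eta\rceil$, and take $a$ and $p$ from Appendix A.1. Define
$$\ell(\theta)=\langle a-\mathbb Ea,\theta\rangle-\eta\sqrt{1+\|\theta\|^2},\qquad\omega(x)=\eta^2\psi\big(\max\{x,0\}/\eta\big),$$
$$g_0(\theta)=p(\theta)^2+\rho(1+\eta)^2\|\theta\|^2,\qquad g_a=g_0-2\rho\,\omega\circ\ell .$$

The function $\ell$ is concave, with $\|\nabla\ell\|\le1+\eta$ and $\ell(\theta)\le\|\theta\|$. Since $\omega'\ge0$ and $0\le\omega''\le1$, the function $g_a$ is convex and nonnegative.

Next, $\omega'(\ell(\theta))\le\|\theta\|$ and $\omega''$ is $1/\eta$-Lipschitz. The second and third derivatives of $\ell$ have norm $O(\eta/\sqrt{1+\|\theta\|^2})$. So $\nabla^2g_a$ has norm $O(\rho)$ and is $O(\rho^2)$-Lipschitz.

Finally, $\ell(a)\ge1-3\eta$ gives $2\omega(\ell(a))\ge1-7\eta$. Hence $g_a(a)\le10\rho\eta=1/20$. Lemma 4 yields a function $f_a$ with minimizer $a$, which lies in $\mathcal F$ after rescaling when $\rho\le c\sqrt\gamma$.

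Run the method with answers from $f_0=g_0+(1+\|\theta\|^2)/40$. Its queries and output are then independent of $a$. By (3) and Lemma 4, $f_a=f_0$ near every $k$-sparse $\theta$ with $\ell(\theta)<0$.

For fixed $\theta$, the variable $\langle a,\theta\rangle$ is a sum of independent terms whose squared ranges total at most $2\|\theta\|^2/k^*$. Hoeffding's inequality gives $\Pr(\ell(\theta)\ge0)\le e^{-k^*\eta^2}$. So the runs on $f_0$ and $f_a$ differ with probability at most $Te^{-k^*\eta^2}$.

If a fixed vector is within $1/4$ of $a$ with probability $\pi$, then (2) gives
$$\pi^2\le\Pr\big(\langle a,a'\rangle\ge7/8\big)\le\frac8{7N},$$
so $\pi\le1/10$. Success with probability $1/2$ therefore requires $Te^{-k^*\eta^2}\ge2/5$. ∎

## B Technical Lemmas

**Lemma 4 (Planting a minimizer).** *Let $g\ge0$ be convex, with $\nabla^2g\preceq LI$ for some $L\ge1$ and with an $M_0$-Lipschitz Hessian. Let $a$ be a unit vector with $g(a)\le1/20$. Then there is a $\frac1{40}$-strongly convex $f$ with minimizer $a$ such that*
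$$f(\theta)=g(\theta)+(1+\|\theta\|^2)/40\qquad\text{whenever }g(\theta)>1/5 .$$
*Its Hessian has norm $O(L)$ and is $(M_0+O(L^{3/2}))$-Lipschitz.*

*Proof.* Fix a smooth convex nondecreasing function $\chi$ that is constant on $(-\infty,1/10]$ and equals the identity on $[1/5,\infty)$. Set
$$h(\theta)=g(\theta)+\tfrac1{80}\|\theta+a\|^2,\qquad f(\theta)=\tfrac1{80}\|\theta-a\|^2+\chi(h(\theta)).$$
The second term of $f$ is convex. Since $h(a)\le1/10$, the point $a$ minimizes both terms. Where $g>1/5$, the stated formula is the parallelogram law.

As $h\ge0$ and $\nabla^2h\preceq2LI$, we have $\|\nabla h\|^2\le4Lh$. So $\|\nabla h\|^2\le L$ wherever $\chi''(h)$ or $\chi'''(h)$ is nonzero. The Hessian of $\chi\circ h$ is $\chi'(h)\nabla^2h+\chi''(h)\nabla h\nabla h^\top$, which has norm $O(L)$. It is locally Lipschitz, and its derivative along any unit-speed line has norm at most
$$M_0+3|\chi''(h)|\,\|\nabla h\|\,\|\nabla^2h\|+|\chi'''(h)|\,\|\nabla h\|^3=M_0+O(L^{3/2})$$
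almost everywhere. ∎

**Lemma 5 (Sampling).** *Every $y\in3\mathcal H$ is within $3/\sqrt j$ of an $sj$-sparse vector. If $X_1,\dots,X_j$ are independent with mean zero and norm at most $2$, then $\mathbb E\|\sum_lX_l\|^4\le48j^2$.*

*Proof.* Write $y=3\,\mathbb Ea$ for a random atom $a$. The average of $j$ independent copies of $3a$ has mean squared error at most $9/j$. For the second claim, expand the fourth power. A term has nonzero mean only if its four indices pair up. There are at most $3j^2$ such terms, and each is at most $16$. ∎

**Lemma 6 (Ball, Carlen and Lieb, 1994).** *For $1<q\le2$ and square matrices $X,Y$ of the same size, the Schatten $q$-norm satisfies*
$$\tfrac12\big(\|X+Y\|_q^2+\|X-Y\|_q^2\big)\ge\|X\|_q^2+(q-1)\|Y\|_q^2 .$$
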